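\documentclass[10pt,a4paper,twoside,notitlepage]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\vatt}{\mathbb{E}}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\newcommand{\Symp}{\mathrm{Sym}_d^+}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

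\title{Linear-Quadratic $N$-person and Mean-Field Games with Discounted Cost: Classification of Stationary Solutions and Joint Singular Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-quadratic stochastic differential games with discounted cost in which each player has nondegenerate noise, controls every component of their own state, and is affected by the opponents through their invariant measures. We prove that every classical solution of the associated stationary Hamilton-Jacobi-Bellman and Kolmogorov-Fokker-Planck system is quadratic-Gaussian. This holds for all drift matrices and discount factors, with no growth condition on the value functions and no sign condition on the state cost. Solutions exist if and only if an explicit polynomial for each player has no zeros in a strip and a linear system is solvable. For positive discount they give all the Nash equilibria among ergodic strategies adapted to each player's own noise. The Mean Field system admits the same classification. When the state cost is positive definite, the discount is below an explicit threshold and the limit linear system is nonsingular, we also show that the large population, vanishing discount, vanishing noise and cheap control limits can be taken jointly, with sharp rates. Earlier results of Priuli required a symmetric drift, scalar noise and control cost, and a small discount.\\

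\n{\bf Key words:} linear-quadratic differential games, Nash equilibria, mean field games, Liouville theorems, singular limits.\\

\n{\bf AMS subject classifications:} 49N70, 49N10, 49N80, 35B53, 91A23
\end{abstract}

\section{Introduction}\label{sec:intro}

\n This paper concerns a game among $N\geq2$ players whose states evolve according to
\begin{equation}\label{eq:sde}
dX^i_t=(A^iX^i_t-\alpha^i_t)\,dt+\sigma^i dW^i_t\,,\qquad X^i_0=x^i\in\R^d\,,\qquad i=1,\ldots,N\,.
\end{equation}
Here $A^i,\sigma^i$ are $d\times d$ matrices, the $W^i$ are independent Brownian motions, and the control $\alpha^i$ is adapted to $W^i$ and must make $X^i$ ergodic, with invariant measure $m^i$. The $i$--th player minimizes
\begin{equation}\label{eq:cost}
J^i:=\vatt\left[\int_0^{\infty}e^{-\ell^i t}\left(\frac{(\alpha^i_t)^TR^i\alpha^i_t}{2}+f^i(X^i_t;m^1,\ldots,m^N)\right)dt\right],
\end{equation}
where $\ell^i>0$ is a discount factor and
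\begin{equation}\label{eq:average}
f^i(\xi^i;m^1,\ldots,m^N):=\int_{\R^{d(N-1)}}\sum_{j,k=1}^N(\xi^j-\overline{X_i}^j)^TQ^i_{jk}(\xi^k-\overline{X_i}^k)\prod_{j\neq i}dm^j(\xi^j)\,.
\end{equation}
The $Q^i_{jk}$ are the $d\times d$ blocks of an $Nd\times Nd$ matrix $Q^i$, and the $\overline{X_i}^j\in\R^d$ are reference positions. We put $\nu^i:=\sigma^i(\sigma^i)^T/2$. Of the following two assumptions, the first is always in force. The second describes nearly identical players and is only used when $N\to\infty$.
\begin{description}
\item{\bf (H1)} For every $i$, $\sigma^i$ is invertible, $R^i$ is symmetric and positive definite, and $Q^i$ is symmetric.
\item{\bf (H2)} The data $(A^i,\sigma^i,R^i,\ell^i)=(A,\sigma,R,\ell)$ do not depend on $i$. Moreover, for some symmetric matrices $Q,B,C_i,D_i$, some vectors $H,\Delta$, and all distinct $i,j,k$,
$$
Q^i_{ii}=Q\,,\quad Q^i_{ij}=\frac B2\,,\quad Q^i_{jj}=C_i\,,\quad Q^i_{jk}=D_i\,,\quad \overline{X_i}^i=H\,,\quad\overline{X_i}^j=\Delta\,.
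$$
\end{description}
The Hamilton--Jacobi--Bellman (HJB) and Kolmogorov--Fokker--Planck (KFP) equations of the game are, for $i=1,\ldots,N$,
\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
-\Tr(\nu^i\D^2v^i)+\frac12(\nabla v^i)^T(R^i)^{-1}\nabla v^i-(\nabla v^i)^TA^ix+\ell^iv^i+\lambda^i=f^i(x;m^1,\ldots,m^N)\\[3pt]
-\Tr(\nu^i\D^2m^i)-\Div\Big(m^i\big((R^i)^{-1}\nabla v^i-A^ix\big)\Big)=0\\[3pt]
v^i(0)=0\,,\qquad\int_{\R^d}m^i\,dx=1\,,\qquad m^i>0\,.
\end{array}
\right.
\end{equation}
For $\ell^i>0$ this is the usual discounted system for the value function $v^i+\lambda^i/\ell^i$. The normalization lets us also allow $\ell^i=0$ in~\eqref{eq:system}, which gives the system for the long--time--average cost. A \emph{solution} consists of numbers $\lambda^i$ and functions $v^i,m^i\in C^2(\R^d)$, where the $m^i$ have finite second moments so that~\eqref{eq:average} makes sense. Nothing is assumed about $v^i$ at infinity.

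These games were introduced by Priuli~\cite{Priuli}, following work on the ergodic cost by Bardi~\cite{Bardi} and by Bardi and Priuli~\cite{BP}. The main results of~\cite{Priuli}, Theorems~3.1 and~3.2 there, assume {\bf (H1)}, {\bf (H2)}, $Q>0$ and
\begin{description}
\item{\bf (H3)} $A$ is symmetric, $R=r\,\Id_d$ and $\nu=k\,\Id_d$ with $r,k>0$.
\end{description}
They state that, for $\ell$ below an unspecified threshold, there is a unique identically distributed Quadratic--Gaussian (QG) solution if and only if a certain matrix is invertible, and that these solutions converge to a solution of the Mean Field system. Removing {\bf (H3)} from the existence theory and from the singular limits is posed as an open problem in~\cite[Section~6.2]{Priuli}.

Our main result, Theorem~\ref{thm:N}, describes the whole solution set of~\eqref{eq:system} under {\bf (H1)} alone. Every solution is QG, so the quadratic ansatz loses nothing. Solutions exist exactly when, for each player,
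$$
\det\Big(2Q^i_{ii}+\big((A^i)^T+z-\ell^i\big)R^i\big(A^i-z\big)\Big)\neq0\qquad\mbox{for }0\leq\re z\leq\ell^i\,,
$$
and a linear system for the means is solvable. For positive discounts every Nash equilibrium, Markovian or not, comes from one of these solutions. In particular, when the conditions fail the game has no equilibrium. The determinant condition holds for every drift matrix if and only if $Q^i_{ii}>(\ell^i)^2R^i/8$.

Theorem~\ref{thm:MF} gives the same classification for the Mean Field system and, when that system has a unique solution, a rate of convergence as $N\to\infty$. Theorem~\ref{thm:sing} treats the singular limits, assuming the last inequality for the limit cost and invertibility of the limit linear system. It shows that the limits $N\to\infty$, $\ell\to0$, $\nu\to0$ and $R\to0$ can be taken simultaneously or in any order, with no restriction on the eigenvectors or condition numbers of $\nu$ and $R$.

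Mean field games originate in the work of Lasry and Lions~\cite{LL} and of Huang, Caines and Malham\'e~\cite{HCM}. Once one solves a Riccati equation for the Hessian of $v^i$, rather than for the inverse covariance of $m^i$, the construction of QG solutions is classical regulator theory~\cite{Willems,ZDG}. This form of the Riccati equation also appears in the study of turnpike properties for the ergodic game by Cohen and Jian~\cite{CJ}. The new points here are the converse statements and the uniform estimates. The closest earlier result on the converse is due to Kaise and Sheu~\cite{KS}. For undiscounted Bellman equations satisfying a coercivity condition, they show that only one solution, up to constants, generates an ergodic diffusion. This essentially contains our rigidity statement when $\ell^i=0$ and $Q^i_{ii}>0$. In our setting the Riccati equation is not known beforehand to be solvable. We deduce its solvability from a sharp semiconcavity estimate, valid for every solution of the HJB equation. Further comparisons are in section~\ref{sec:compare}.

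Section~\ref{sec:prelim} fixes the notation and recalls the facts on Riccati equations that we need. The classification and the mean field limit are stated in section~\ref{sec:disc}, and the singular limits in section~\ref{sec:sing}. All these results are proved in section~\ref{sec:proofs}. Section~\ref{sec:ext} contains examples and open questions.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Matrices and Gaussian measures}

We write $\Sym$ for the real symmetric $d\times d$ matrices, ordered as quadratic forms, and $\Symp$ for the positive definite ones. The operator norm is $\|\cdot\|$, and $|\xi|_R^2:=\xi^*R\xi$ for $\xi\in\C^d$. A scalar added to a matrix stands for a multiple of the identity $\Id_d$. The Gaussian measure with mean $\mu$ and covariance $\Gamma$ is $\cN(\mu,\Gamma)$, with $\cN(\mu,0)=\delta_\mu$.

A matrix $M$ is \emph{stable} if all its eigenvalues have negative real part. If $\nu=\sigma\sigma^T/2\in\Symp$, the solution of $dX_t=(MX_t+a)dt+\sigma dW_t$ with deterministic initial state is Gaussian with covariance
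\begin{equation}\label{eq:Gt}
\Gamma_t=2\int_0^te^{sM}\nu\,e^{sM^T}ds\,.
\end{equation}
This matrix increases with $t$, and it stays bounded if and only if $M$ is stable. In that case the first two moments of $X_t$ converge to those of the invariant measure $\cN(-M^{-1}a,\Gamma)$, where $\Gamma=\Gamma_\infty$ is the unique solution of
\begin{equation}\label{eq:lyap}
M\Gamma+\Gamma M^T+2\nu=0\,.
\end{equation}

\subsection{Admissible strategies and Nash equilibria}

\begin{defn}\label{def:adm}
Fix the initial positions. A strategy $\alpha^i$ is \emph{admissible} if it is progressively measurable for the filtration of $W^i$, $\vatt\int_0^T|\alpha^i_t|^2dt<\infty$ for every $T$, and there is a probability measure $m^i$ with finite second moment such that
$$
\lim_{T\to\infty}\frac1T\,\vatt\int_0^T\varphi(X^i_t)\,dt=\int_{\R^d}\varphi\,dm^i
$$
for all polynomials $\varphi$ of degree at most two. A vector of admissible strategies is a \emph{Nash equilibrium} if no player can lower their cost~\eqref{eq:cost} by changing to another admissible strategy.
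\end{defn}

\n This is the notion of~\cite{BP,Priuli}, formulated for a given initial position and for locally square integrable controls, so that affine feedbacks are allowed. It determines only the first two moments of $m^i$, which is all that~\eqref{eq:average} uses. We identify strategies that agree $dt\otimes d\mathbb P$--almost everywhere.

\subsection{Algebraic Riccati equations}

Consider the data $(A,R,Q,\ell)$ of one player, with $A$ arbitrary, $R\in\Symp$, $Q\in\Sym$ and $\ell\geq0$. Put $S:=R^{-1}$. The algebraic Riccati equation for $\Lambda\in\Sym$ and its closed loop matrix are
\begin{equation}\label{eq:ARE}
\Lambda S\Lambda-\Lambda A-A^T\Lambda+\ell\Lambda=2Q\,,\qquad\qquad M:=A-S\Lambda\,.
\end{equation}
We also set
\begin{equation}\label{eq:P}
P(z):=2Q+(A^T+z-\ell)R(A-z)\,,\qquad G:=\frac{P(0)}2=Q+\frac{A^TRA}2-\ell\,\frac{RA}2\,.
\end{equation}

\begin{defn}
The data $(A,R,Q,\ell)$ satisfy condition {\bf (Z)} if $\det P(z)\neq0$ for all $z\in\C$ with $0\leq\re z\leq\ell$.
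\end{defn}

\begin{prop}\label{prop:ARE}
The following hold.
\begin{description}
\item{\it (i)} If $\Lambda\in\Sym$ solves~\eqref{eq:ARE}, then $P(z)=(M^T+z-\ell)R(M-z)$.
\item{\it (ii)} If $\det P$ has no zeros on the line $\re z=\ell/2$, then~\eqref{eq:ARE} has exactly one symmetric solution for which $M-\ell/2$ is stable.
\item{\it (iii)} Condition {\bf (Z)} holds if and only if~\eqref{eq:ARE} has a symmetric solution for which $M$ is stable. This \emph{stabilizing solution} is unique. Condition {\bf (Z)} is open in the data, and the stabilizing solution depends smoothly on them.
\end{description}
\end{prop}

\n These facts are classical. Part {\it (i)} follows by expanding the product. For {\it (ii)}, put $\tilde A=A-\ell/2$. We use the following theorem~\cite[Chapter~13]{ZDG}: if $S\geq0$, $Q$ is symmetric, $(\tilde A,S)$ is stabilizable and
$$
\mathcal H=\begin{pmatrix}\tilde A&-S\\-2Q&-\tilde A^T\end{pmatrix}
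$$
has no eigenvalue on the imaginary axis, then $\tilde A^T\Lambda+\Lambda\tilde A-\Lambda S\Lambda+2Q=0$ has a unique symmetric solution with $\tilde A-S\Lambda$ stable. Stabilizability is automatic because $S$ is invertible. An eigenvector $(\xi,\eta)$ of $\mathcal H$ with eigenvalue $\zeta$ satisfies $\eta=R(\tilde A-\zeta)\xi$ and $P(\zeta+\ell/2)\xi=0$, so the theorem applies.

For {\it (iii)}, note from {\it (i)} that the zeros of $\det P$ are the numbers $z$ and $\ell-z$ with $z\in\mathrm{spec}(M)$. Hence a stable $M$ implies {\bf (Z)}. Conversely, under {\bf (Z)} the eigenvalues of the matrix $M$ from {\it (ii)} have real part below $\ell/2$ and lie outside the strip, so $M$ is stable. Uniqueness follows from {\it (ii)}. The last assertion follows from the implicit function theorem, since the linearization $Y\mapsto-(M-\ell/2)^TY-Y(M-\ell/2)$ is invertible on $\Sym$.

\section{Discounted problems}\label{sec:disc}

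Suppose that $(A,R,Q,\ell)$ satisfy {\bf (Z)}. Let $\Lambda$ be the stabilizing solution of~\eqref{eq:ARE} and let $\Gamma$ solve~\eqref{eq:lyap}. To a vector $\mu$ and a running cost $f$ we associate the QG triple
\begin{equation}\label{eq:QG}
\begin{gathered}
v(x)=\tfrac12x^T\Lambda x+\rho^Tx\quad\mbox{with }\rho=(RA-\Lambda)\mu\,,\qquad\qquad m=\cN(\mu,\Gamma)\,,\\
\lambda=f(\mu)+\Tr(\nu\Lambda)+\tfrac12\mu^TA^TRA\mu-\ell\,v(\mu)\,.
\end{gathered}
\end{equation}
We write $G^i$ for the matrix in~\eqref{eq:P} corresponding to $(A^i,R^i,Q^i_{ii},\ell^i)$.

\begin{thm}\label{thm:N}
Assume {\bf (H1)} and let $\ell^1,\ldots,\ell^N\geq0$.
\begin{description}
\item{\it (a)}~{\bf [Solutions]} System~\eqref{eq:system} has a solution if and only if $(A^i,R^i,Q^i_{ii},\ell^i)$ satisfy {\bf (Z)} for every $i$ and the linear system
\begin{equation}\label{eq:means}
G^i\mu^i+\sum_{j\neq i}Q^i_{ij}\mu^j=\sum_{j=1}^NQ^i_{ij}\overline{X_i}^j\,,\qquad i=1,\ldots,N\,,
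\end{equation}
is solvable. In that case formulas~\eqref{eq:QG}, applied to each player with $f=f^i(\cdot\,;m^1,\ldots,m^N)$, give a bijection from the solutions of~\eqref{eq:means} onto the solutions of~\eqref{eq:system}. In particular, all solutions are QG. There is exactly one if and only if {\bf (Z)} holds for every player and the $Nd\times Nd$ matrix $\cB$ of~\eqref{eq:means} is invertible.
\item{\it (b)}~{\bf [Nash equilibria]} Let all $\ell^i$ be positive and fix any initial positions. The Nash equilibria of~\eqref{eq:sde}--\eqref{eq:cost} are exactly the feedback strategies $\alpha^i_t=(R^i)^{-1}\nabla v^i(X^i_t)$ given by the solutions of~\eqref{eq:system}. Their costs are $J^i=v^i(x^i)+\lambda^i/\ell^i$.
\end{description}
\end{thm}

\n The proofs of this and the following statements are postponed to section~\ref{sec:proofs}. The main ingredient is a Liouville--type property for a single player.

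\begin{prop}\label{prop:rigid}
Let $A$ be arbitrary, $\nu,R\in\Symp$, $\ell\geq0$, and $f(x)=x^TQx+g^Tx+f(0)$ with $Q\in\Sym$. Suppose that $v\in C^2(\R^d)$ solves
\begin{equation}\label{eq:HJB}
\cE[v]:=-\Tr(\nu\D^2v)+\tfrac12|\nabla v|_S^2-\nabla v^TAx+\ell v-f=0\,.
\end{equation}
\begin{description}
\item{\it (i)} There is $K$ such that $|\nabla v(x)|\leq K(1+|x|)$. Moreover,~\eqref{eq:ARE} has a symmetric solution $\Lambda$ with $\mathrm{spec}(M)\subset\{\re z\leq\ell/2\}$ and $\D^2v\leq\Lambda$ on $\R^d$.
\item{\it (ii)} Suppose also that a positive probability density $m\in C^2(\R^d)$ solves
$$
-\Tr(\nu\D^2m)-\Div\big(m(S\nabla v-Ax)\big)=0\,.
$$
Then {\bf (Z)} holds, $\Lambda$ is the stabilizing solution, and $v-v(0)$ and $m$ are given by~\eqref{eq:QG} with $2G\mu=-g$.
\end{description}
\end{prop}

\n The HJB equation alone does not force $v$ to be quadratic. For instance, $v=-\log\cosh x$ solves~\eqref{eq:HJB} with $d=R=1$, $A=\ell=0$ and $\nu=f=1/2$.

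Condition {\bf (Z)} does not involve the noise. In two cases it reduces to a matrix inequality.

\begin{prop}\label{prop:Z}
Let $R\in\Symp$, $Q\in\Sym$ and $\ell\geq0$.
\begin{description}
\item{\it (i)} If $RA$ is symmetric, then {\bf (Z)} holds if and only if $G>0$.
\item{\it (ii)} Condition {\bf (Z)} holds for every matrix $A$ if and only if $Q>\ell^2R/8$.
\end{description}
\end{prop}

\begin{rem}\label{rem:H3}
Under {\bf (H2)}, the matrix $\cB$ acts as $G+(N-1)B/2$ on the vectors $(\mu,\ldots,\mu)$, and as $G-B/2$ on each component of the vectors with $\sum_i\mu^i=0$. Thus
\begin{equation}\label{eq:det}
\det\cB=\det\Big(G+(N-1)\frac B2\Big)\,\det\Big(G-\frac B2\Big)^{N-1}.
\end{equation}
If {\bf (H3)} holds too, Proposition~\ref{prop:Z}{\it (i)} replaces the smallness of $\ell$ in~\cite[Theorem~3.1]{Priuli} by the exact condition $2Q+rA^2-\ell rA>0$. The identically distributed solution found there is the only solution if and only if $G-B/2$ is invertible.
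\end{rem}

We turn to large populations. Consider a sequence of games satisfying {\bf (H1)} and {\bf (H2)}, with $A,\nu,R,\ell,H,\Delta$ independent of $N$. Assume that, for some $\hat Q,\hat B,\hat C,\hat D\in\Sym$,
\begin{equation}\label{eq:scale}
\begin{split}
\ve_N:={}&\|Q^N-\hat Q\|+\|(N-1)B^N-\hat B\|\\
&+\max_i\Big(\|(N-1)C^N_i-\hat C\|+\|(N-1)(N-2)D^N_i-\hat D\|\Big)\longrightarrow0\,.
\end{split}
\end{equation}
The Mean Field system is
\begin{equation}\label{eq:MF}
\left\{
\begin{array}{l}
-\Tr(\nu\D^2v)+\frac12\nabla v^TR^{-1}\nabla v-\nabla v^TAx+\ell v+\lambda=\hat V[m](x)\\[3pt]
-\Tr(\nu\D^2m)-\Div\big(m(R^{-1}\nabla v-Ax)\big)=0\\[3pt]
v(0)=0\,,\qquad\int_{\R^d}m\,dx=1\,,\qquad m>0\,,
\end{array}
\right.
\end{equation}
where, for a measure $m$ with mean $\mu$ and covariance $\Gamma$,
$$
\hat V[m](x):=(x-H)^T\hat Q(x-H)+(x-H)^T\hat B(\mu-\Delta)+\Tr(\hat C\Gamma)+(\mu-\Delta)^T(\hat C+\hat D)(\mu-\Delta)\,.
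$$
Let $\hat G$ be the matrix in~\eqref{eq:P} with $Q=\hat Q$, and put $\cB^\infty:=\hat G+\hat B/2$. When the solutions are unique, we denote by $\Theta^i_N$ the vector of coefficients $(\Lambda,\rho,\mu,\Gamma,\lambda)$ of the $i$--th player in~\eqref{eq:system}, and by $\Theta_\infty$ the corresponding vector for~\eqref{eq:MF}.

\begin{thm}\label{thm:MF}
Let $A$ be arbitrary, $\nu,R\in\Symp$ and $\ell\geq0$.
\begin{description}
\item{\it (a)}~{\bf [Solutions]} If $(A,R,\hat Q,\ell)$ do not satisfy {\bf (Z)}, then~\eqref{eq:MF} has no solution. Otherwise its solutions are exactly the triples~\eqref{eq:QG} with $f=\hat V[m]$ and
\begin{equation}\label{eq:meanMF}
\cB^\infty\mu=\hat QH+\tfrac12\hat B\Delta\,.
\end{equation}
\item{\it (b)}~{\bf [Uniqueness]} There is exactly one solution if and only if {\bf (Z)} holds and $\cB^\infty$ is invertible. This is the case if $\hat B\geq0$ and $\hat Q>\ell^2R/8$. It is also the case if $\hat B\geq0$, $RA$ is symmetric and $\hat G>0$.
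\item{\it (c)}~{\bf [Convergence as $N\to\infty$]} Assume {\bf (H1)}, {\bf (H2)},~\eqref{eq:scale}, and that~\eqref{eq:MF} has exactly one solution. Then, for all large $N$, so does~\eqref{eq:system}, and
$$
\max_i|\Theta^i_N-\Theta_\infty|\leq K\ve_N
$$
with $K$ independent of $N$. In particular, $v^i_N\to v$ in $C^2_{loc}(\R^d)$ and $m^i_N\to m$ in every $C^k(\R^d)$, at rate $\ve_N$.
\end{description}
\end{thm}

\section{Singular limits}\label{sec:sing}

We now fix $A,H,\Delta$ and a sequence of state costs satisfying~\eqref{eq:scale}, and let the parameters $\pi=(\ell,\nu,R)$ vary. For $\kappa>0$, let $\cK_\kappa$ be the set of all $\pi$ with $\ell\geq0$ and $\nu,R\in\Symp\cup\{0\}$ such that $\cB^\infty$ is invertible and
\begin{equation}\label{eq:K}
\hat Q-\frac{\ell^2}8R\geq\kappa\,\Id_d\,,\qquad\qquad\max\big\{\ell,\|\nu\|,\|R\|,\|(\cB^\infty)^{-1}\|\big\}\leq\frac1\kappa\,.
\end{equation}
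No positive lower bound is imposed on the eigenvalues of $\nu$ and $R$. Every $\pi$ for which $\hat Q>\ell^2R/8$ and $\cB^\infty$ is invertible has a relative neighborhood contained in some $\cK_\kappa$.

We extend $\Theta^i_N(\pi)$ and $\Theta_\infty(\pi)$ to the degenerate values as follows. If $\nu=0$ we set $\Gamma=0$, in agreement with~\eqref{eq:lyap}. If $R=0$ we set $\Lambda=\Gamma=0$. The other coefficients are still defined by~\eqref{eq:QG},~\eqref{eq:means} and~\eqref{eq:meanMF}, none of which involves $R^{-1}$. Thus $m=\delta_\mu$ in both cases. For $R=0$ and $N=\infty$ we get
$$
v\equiv0\,,\qquad\mu=(2\hat Q+\hat B)^{-1}(2\hat QH+\hat B\Delta)\,,\qquad\lambda=\hat V[\delta_\mu](\mu)\,.
$$
We also write $\Theta^i_\infty:=\Theta_\infty$.

\begin{thm}\label{thm:sing}
Consider games satisfying {\bf (H2)} and~\eqref{eq:scale}, with $A$ arbitrary, and let $\kappa>0$. There are $N_0$ and $K$ with the following properties. For $N_0\leq N\leq\infty$, the vector $\Theta^i_N$ is well defined on $\cK_\kappa$. When $\nu,R\in\Symp$, it describes the only solution of~\eqref{eq:system}, or of~\eqref{eq:MF} if $N=\infty$. Whenever the arguments belong to $\cK_\kappa$,
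\begin{align}
|\Theta^i_N(\ell,\nu,R)-\Theta_\infty(\ell,\nu,R)|&\leq K\ve_N\qquad(N<\infty)\,,\label{eq:r1}\\
|\Theta^i_N(\ell,\nu,R)-\Theta^i_N(\ell',\nu,R)|&\leq K|\ell-\ell'|\,,\label{eq:r2}\\
|\Theta^i_N(\ell,\nu,R)-\Theta^i_N(\ell,0,R)|&\leq K\|\nu\|\,,\label{eq:r3}\\
|\Theta^i_N(\ell,\nu,R)-\Theta^i_N(\ell,\nu,0)|&\leq K\|R\|^{1/2}\,.\label{eq:r4}
\end{align}
Moreover, $\Theta^i_N(\pi)$ is jointly continuous in $(1/N,\pi)$. Hence, within $\cK_\kappa$, any of the limits $N\to\infty$, $\ell\to0$, $\nu\to0$, $R\to0$ can be taken simultaneously or in any order, with the same result.
\end{thm}

\begin{rem}
The four exponents are optimal. Indeed, for $d=1$, $A=0$ and $Q>0$ one has $\Lambda=\sqrt{2QR+\ell^2R^2/4}-\ell R/2$ and $\Gamma=\nu R/\Lambda$.
\end{rem}

\section{Technical proofs}\label{sec:proofs}

Below, $K$ and $c$ denote positive constants which may change from line to line. By a \emph{path} we mean a continuous, piecewise $C^1$ map $h\colon[0,\infty)\to\R^d$ with compact support. Given $(A,R,Q,\ell)$, we define
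$$
I(h):=\int_0^\infty e^{-\ell t}\Big(\tfrac12|Ah-\dot h|_R^2+h^TQh\Big)dt\,,\qquad U(y):=\inf\{I(h)\,;\ h(0)=y\}\,.
$$
The next lemma is a form of the results of Willems~\cite{Willems}. We include a short proof.

\begin{lem}\label{lem:var}
{\it (i)} If $\Lambda\in\Sym$ solves~\eqref{eq:ARE} and $M-\ell/2$ is stable, then $U(y)=\frac12y^T\Lambda y$.

\n{\it (ii)} Suppose that $I(h)\geq0$ for all paths with $h(0)=0$. Then, for each $\ve>0$, equation~\eqref{eq:ARE} with $Q+\ve$ in place of $Q$ has a symmetric solution $\Lambda_\ve$ with $M_\ve-\ell/2$ stable. As $\ve\to0$, $\Lambda_\ve$ converges to a solution $\Lambda$ of~\eqref{eq:ARE} such that $\mathrm{spec}(M)\subset\{\re z\leq\ell/2\}$ and $U(y)=\frac12y^T\Lambda y$.
\end{lem}

\n{\bf Proof.} {\it (i)} Differentiating $e^{-\ell t}h^T\Lambda h$ and using~\eqref{eq:ARE}, we find
$$
I(h)=\tfrac12h(0)^T\Lambda h(0)+\tfrac12\int_0^\infty e^{-\ell t}|Mh-\dot h|_R^2\,dt\,.
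$$
Take $h(t)=\chi(t-T)e^{tM}y$, where $\chi$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. The last integral then tends to $0$ as $T\to\infty$.

{\it (ii)} Let $\re z=\ell/2$, $\xi\in\C^d$, and let $\varphi\in C_c^\infty(0,\infty)$ be real with $\int\varphi^2=1$. Put $h_n(t)=n^{-1/2}\varphi(t/n)e^{zt}\xi$. Since $(A-z)^*=A^T+z-\ell$, we have
$$
0\leq I(\re h_n)+I(\im h_n)\longrightarrow\tfrac12|(A-z)\xi|_R^2+\xi^*Q\xi=\tfrac12\xi^*P(z)\xi\,.
$$
So $P(z)+2\ve$ is positive definite on this line, and Proposition~\ref{prop:ARE}{\it (ii)} provides $\Lambda_\ve$. By {\it (i)} and an exchange of infima, $\frac12y^T\Lambda_\ve y$ decreases to $U(y)$ as $\ve\downarrow0$.

It remains to see that $U(y)>-\infty$. If $h(0)=y$, apply the hypothesis to the path equal to $ty$ on $[0,1]$ and to $h(t-1)$ afterwards. This gives $0\leq K|y|^2+e^{-\ell}I(h)$. Hence $\Lambda_\ve$ converges, and the equation and the weak bound on the spectrum pass to the limit.~~$\diamond$

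\medskip

\n{\bf Proof of Proposition~\ref{prop:rigid}.} By interior Schauder regularity, $v\in C^\infty$. We set
$$
b(x):=Ax-S\nabla v(x)\,,\qquad\cL\psi:=\Tr(\nu\D^2\psi)+b\cdot\nabla\psi\,,\qquad\omega(x):=1+|x|^2\,.
$$

\n{\it Step 1: gradient bound.} We use Bernstein's method. Since no lower bound on $v$ is available, we apply it to
$$
Z:=\tfrac12\gamma+2\ell v\,,\qquad\mbox{where }\gamma:=|\nabla v|_S^2\,.
$$
Equation~\eqref{eq:HJB} gives
\begin{equation}\label{eq:b1}
\Tr(\nu\D^2v)=\frac Z2+\frac\gamma4-\nabla v^TAx-f\geq\frac Z2+\frac\gamma8-K\omega\,,\qquad\cL v=\frac Z2-\frac{3\gamma}4-f\,.
\end{equation}
Differentiating~\eqref{eq:HJB} gives $\cL(\nabla v)=(\ell-A^T)\nabla v-\nabla f$. Since $\nu,S\in\Symp$, it follows that
\begin{align}
\tfrac12\cL\gamma&=\Tr(S\,\D^2v\,\nu\,\D^2v)+S\nabla v\cdot\big((\ell-A^T)\nabla v-\nabla f\big)\nonumber\\
&\geq c\,\big(\Tr(\nu\D^2v)\big)^2-K(\gamma+\omega)\,.\label{eq:b2}
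\end{align}
If $K_0\geq1$ is large, then on the set $\{Z\geq K_0\omega\}$ we have $\Tr(\nu\D^2v)\geq(Z+\gamma)/8$. By~\eqref{eq:b1} and~\eqref{eq:b2}, $\cL Z\geq c(Z+\gamma)^2-K(Z+\gamma)$ there. Increasing $K_0$, we obtain
\begin{equation}\label{eq:b3}
\cL Z\geq c\,(Z+\gamma)^2\quad\mbox{and}\quad|b|\leq K(Z+\gamma)^{1/2}\qquad\mbox{on }\{Z\geq K_0\omega\}\,.
\end{equation}

Fix $x_0$. Let $\eta$ be a translate of a fixed smooth function, with $0\leq\eta\leq1$, $\eta(x_0)=1$ and support in the unit ball around $x_0$. We claim that $\max\eta^2Z\leq K\omega(x_0)$, with $K$ independent of $x_0$. This is clear unless the maximum is positive and is attained at a point where $Z\geq K_0\omega$. At such a point $\eta\nabla Z=-2Z\nabla\eta$, and~\eqref{eq:b3} gives
$$
0\geq\cL(\eta^2Z)=\eta^2\cL Z+Z\cL(\eta^2)-8Z|\nabla\eta|_\nu^2\geq c\,\eta^2(Z+\gamma)^2-KZ\big(1+\eta(Z+\gamma)^{1/2}\big)\,.
$$
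So $Y:=\eta^2(Z+\gamma)$ satisfies $cY\leq K(1+Y^{1/2})$ at that point. Hence $\eta^2Z\leq Y\leq K$, and the claim follows.

We have shown that $Z\leq K_1\omega$ on $\R^d$ for some $K_1$. The function $\phi:=(K_1+1)\omega-2\ell v$ therefore satisfies $\phi\geq\omega+\gamma/2$, and so $|\nabla\phi|\leq K\phi^{1/2}$. Thus $\phi^{1/2}$ is Lipschitz, and $\gamma\leq2\phi\leq K\omega$.

\smallskip

\n{\it Step 2: semiconcavity.} Let $h$ be a path vanishing for $t\geq T$, and put
$$
\delta(t,x):=\frac{v(x+h(t))+v(x-h(t))}2-v(x)\,,\qquad q(t,x):=\frac{\nabla v(x+h(t))-\nabla v(x-h(t))}2\,.
$$
Average~\eqref{eq:HJB} over the two points $x\pm h(t)$ and subtract~\eqref{eq:HJB} at $x$. Since $\partial_t\delta=q\cdot\dot h$, we get
\begin{align*}
\partial_t\delta+\cL\delta-\ell\delta&=\tfrac12|\nabla\delta|_S^2+\tfrac12|q|_S^2-q\cdot(Ah-\dot h)-h^TQh\\
&\geq-\tfrac12|Ah-\dot h|_R^2-h^TQh\,.
\end{align*}
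By step~1, $b$ is smooth with linear growth. So $dX_t=b(X_t)dt+\sqrt{2\nu}\,dW_t$, $X_0=x$, has a global solution whose second moments are bounded on $[0,T]$. Apply It\^o's formula to $e^{-\ell t}\delta(t,X_t)$. The stochastic integral is a martingale because $\nabla\delta$ has linear growth, and $\delta(T,\cdot)=0$. Hence $\delta(0,x)\leq I(h)$. Taking the infimum over $h$, we obtain
\begin{equation}\label{eq:semi}
\frac{v(x+y)+v(x-y)}2-v(x)\leq U(y)\qquad\mbox{for all }x,y\in\R^d\,.
\end{equation}
For $y=0$ this is the hypothesis of Lemma~\ref{lem:var}{\it (ii)}. The lemma provides $\Lambda$, and then~\eqref{eq:semi} gives $\D^2v\leq\Lambda$. This proves {\it (i)}.

\smallskip

\n{\it Step 3: a quadratic subsolution.} Consider $w(x)=\frac12x^T\Lambda x+\rho^Tx+w_0$. By~\eqref{eq:ARE},
\begin{equation}\label{eq:Ew}
\cE[w]=\big((\ell-M^T)\rho-g\big)\cdot x-\Tr(\nu\Lambda)+\tfrac12|\rho|_S^2+\ell w_0-f(0)\,.
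\end{equation}
For any $\rho$ and $w_0$, the function $u:=w-v$ is convex by step~2, and
\begin{equation}\label{eq:Lu}
\cL u=\tfrac12|\nabla u|_S^2+\ell u-\cE[w]\,.
\end{equation}
We claim that $\rho,w_0$ can be chosen so that $\cE[w]\leq0$. If $\ell>0$, then $\ell-M^T$ is invertible, and we can make $\cE[w]=0$.

Let $\ell=0$. Since $b=Mx-S\rho+S\nabla u$, convexity and~\eqref{eq:Lu} give, for every $\rho$,
\begin{equation}\label{eq:l0}
-\cE[w]=\Tr(\nu\D^2u)+\tfrac12|\nabla u|_S^2+(Mx-S\rho)\cdot\nabla u\geq(Mx-S\rho)\cdot\nabla u\,.
\end{equation}
Taking $\rho=0$ shows that $g\cdot x$ is bounded below on $\ker M$. So $g$ belongs to $(\ker M)^\perp$, which is the range of $M^TRM$. Choose $\bar x$ with $M^TRM\bar x=-g$, and now take $\rho=RM\bar x$. Then $\cE[w]$ is constant by~\eqref{eq:Ew}, and it is nonpositive by~\eqref{eq:l0} at $x=\bar x$. This proves the claim.

With this choice of $w$,
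\begin{equation}\label{eq:sub}
\cL u\geq\tfrac12|\nabla u|_S^2\qquad\mbox{on }\{u>0\}\,.
\end{equation}

\smallskip

\n{\it Step 4: $u$ is constant.} We now use $m$. Let $\chi_n(x)=\chi(x/n)$, where $\chi$ is smooth, $0\leq\chi\leq1$, $\chi=1$ for $|x|\leq1$ and $\chi=0$ for $|x|\geq2$. By step~1, $\cL\chi_n$ and $(1+|x|)|\nabla\chi_n|$ are bounded uniformly in $n$. For $\psi\in C^2$, the KFP equation gives $\int\cL(\chi_n\psi)\,dm=0$. Expanding the product, we get
\begin{equation}\label{eq:cut}
\left|\int\chi_n\,\cL\psi\,dm\right|\leq K\,m(\{|x|\geq n\})\,\sup_{\R^d}\left(|\psi|+\frac{|\nabla\psi|}{1+|x|}\right).
\end{equation}
Choose $\theta>0$ with $\theta\nu\leq S/4$, and put $\Phi(s):=\int_0^{\max\{s,0\}}t^2e^{-\theta t}dt$. This function is $C^2$, both $\Phi$ and $\Phi'$ are bounded, and $\Phi''\geq-\theta\Phi'$. By~\eqref{eq:sub},
$$
\cL\big(\Phi(u)\big)=\Phi'(u)\,\cL u+\Phi''(u)|\nabla u|_\nu^2\geq\tfrac14\Phi'(u)|\nabla u|_S^2\geq0\,.
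$$
Take $\psi=\Phi(u)$ in~\eqref{eq:cut}. The supremum is finite by step~1, so letting $n\to\infty$ gives $\Phi'(u)|\nabla u|^2_S\equiv0$. Hence $\Phi(u)$ is constant. If this constant is positive, then $u$ is constant. If it is zero, then $u$ is convex and bounded above on $\R^d$, so it is again constant. Thus $\nabla v=\Lambda x+\rho$ and $b=Mx-S\rho$. Since $\cE[v]=0$, formula~\eqref{eq:Ew} gives $(\ell-M^T)\rho=g$.

\smallskip

\n{\it Step 5: identification of $m$.} Let $a_t:=-\int_0^te^{sM}S\rho\,ds$, and let $\Gamma_t$ be as in~\eqref{eq:Gt}. For $\xi\in\R^d$, the function
$$
\psi(t,x):=\exp\Big(\iu\,\xi\cdot(e^{tM}x+a_t)-\tfrac12\xi^T\Gamma_t\xi\Big)
$$
solves $\partial_t\psi=\cL\psi$. Both $\psi$ and $\nabla\psi$ are bounded on $[0,T]\times\R^d$. Integrate~\eqref{eq:cut} in time and let $n\to\infty$. For the characteristic function $\hat m$ of $m$ we obtain
\begin{equation}\label{eq:char}
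\hat m(\xi)=\hat m\big(e^{TM^T}\xi\big)\exp\Big(\iu\,\xi\cdot a_T-\tfrac12\xi^T\Gamma_T\xi\Big)\,.
\end{equation}
Since $|\hat m|\leq1$, and $|\hat m|\geq1/2$ near the origin, $\Gamma_T$ is bounded. So $M$ is stable and {\bf (Z)} holds. Letting $T\to\infty$ in~\eqref{eq:char} gives $m=\cN(\mu,\Gamma)$ with $M\mu=S\rho$, that is, $\rho=RM\mu=(RA-\Lambda)\mu$. Finally, Proposition~\ref{prop:ARE}{\it (i)} gives
\begin{equation}\label{eq:Gmu}
(\ell-M^T)RM\mu=-2G\mu\,,
\end{equation}
so that $2G\mu=-g$.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:N}.} {\it Step 1: part (a).} If the measures $m^j$ have means $\mu^j$, then $f^i$ is a polynomial in $x$ with quadratic part $x^TQ^i_{ii}x$ and linear coefficient
$$
g^i=2\sum_{j\neq i}Q^i_{ij}\mu^j-2\sum_{j=1}^NQ^i_{ij}\overline{X_i}^j\,.
$$
So~\eqref{eq:means} says that $2G^i\mu^i=-g^i$ for all $i$. Given a solution of~\eqref{eq:system}, apply Proposition~\ref{prop:rigid} to each player with $f=f^i-\lambda^i$. This yields {\bf (Z)}, system~\eqref{eq:means}, and the formulas for $v^i$ and $m^i$. The formula for $\lambda^i$ is the HJB equation at $x=\mu^i$, where $\nabla v^i=R^iA^i\mu^i$.

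Conversely, assume {\bf (Z)} and~\eqref{eq:means}, and define the triples by~\eqref{eq:QG}. The drift of the $i$--th player is $M^i(x-\mu^i)$, so $m^i$ solves the KFP equation. By~\eqref{eq:Ew} and~\eqref{eq:Gmu}, the two sides of the HJB equation differ by a constant, and they agree at $\mu^i$. Different means give different solutions.

\smallskip

\n{\it Step 2: the best response under {\bf (Z)}.} Since $f^i$ does not depend on $m^i$, each player faces a control problem with a fixed quadratic polynomial $f$. We drop the index $i$, write $x$ for the initial position, and let $\ell>0$. For an admissible $\alpha$ we have $\vatt\int_0^T|X_t|^2dt=O(T)$, and hence
\begin{equation}\label{eq:trans}
\vatt\int_0^\infty e^{-\ell t}|X_t|^2dt<\infty\,,\qquad\liminf_{T\to\infty}e^{-\ell T}\vatt|X_T|^2=0\,.
\end{equation}
In particular, $J(\alpha)$ is well defined in $(-\infty,+\infty]$. Let $w$ be any quadratic polynomial with $\cE[w]=0$. It\^o's formula gives
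\begin{equation}\label{eq:ito}
\vatt\int_0^Te^{-\ell t}\Big(\tfrac12|\alpha_t|_R^2+f(X_t)\Big)dt=w(x)-e^{-\ell T}\vatt\,w(X_T)+\tfrac12\vatt\int_0^Te^{-\ell t}|\alpha_t-S\nabla w(X_t)|_R^2\,dt\,.
\end{equation}
By~\eqref{eq:trans}, it follows that
\begin{equation}\label{eq:square}
J(\alpha)=w(x)+\tfrac12\vatt\int_0^\infty e^{-\ell t}|\alpha_t-S\nabla w(X_t)|_R^2\,dt\,.
\end{equation}
If {\bf (Z)} holds,~\eqref{eq:Ew} determines a unique such $w$ whose Hessian is the stabilizing solution. The feedback $S\nabla w$ is admissible. By~\eqref{eq:square}, it is the only minimizer, and its cost is $w(x)$.

\smallskip

\n{\it Step 3: a best response exists only under {\bf (Z)}.} Let $\alpha$ minimize $J$ among admissible strategies. Its cost is finite, because the feedback $(A+1)X_t$ is admissible and has finite cost. If $h$ is a path with $h(0)=0$ and $s\in\R$, then $\alpha+s(Ah-\dot h)$ is admissible, with state $X+sh$. Its cost is a polynomial in $s$ of degree at most two, in which the coefficient of $s^2$ is $I(h)$. Hence $I(h)\geq0$, and Lemma~\ref{lem:var}{\it (ii)} applies.

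Let $w_\ve$ and $w$ be the quadratic solutions of~\eqref{eq:HJB} with running costs $f+\ve|x|^2$ and $f$, and with Hessians $\Lambda_\ve$ and $\Lambda$. The matrices $\ell-M_\ve^T$ and $\ell-M^T$ are invertible. So, by~\eqref{eq:Ew}, these solutions exist and $w_\ve(x)\to w(x)$.

Consider the strategy which uses the feedback $S\nabla w_\ve$ up to time $T$ and the feedback $(A+1)X_t$ afterwards. It is admissible. By~\eqref{eq:ito} for $w_\ve$, and since $f\leq f+\ve|x|^2$, its cost is at most
$$
w_\ve(x)+K_\ve\,e^{-\ell T}\,\vatt\big(1+|X_T|^2\big)\,.
$$
The last term tends to $0$ as $T\to\infty$, because $M_\ve-\ell/2$ is stable and $\ell>0$. Letting $T\to\infty$ and then $\ve\to0$, we get $J(\alpha)\leq w(x)$.

By~\eqref{eq:square}, $\alpha_t=S\nabla w(X_t)$ almost everywhere. The optimal state therefore has covariance~\eqref{eq:Gt}. This covariance is increasing, and admissibility bounds its time averages. Hence $M$ is stable and {\bf (Z)} holds.

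\smallskip

\n{\it Step 4: part (b).} Given a solution of~\eqref{eq:system}, step~2 with $w=v^i+\lambda^i/\ell^i$ shows that the feedbacks form a Nash equilibrium with the stated costs.

Conversely, in a Nash equilibrium every player uses a best response. By steps~2 and~3, {\bf (Z)} holds and $\alpha^i$ is the feedback of a quadratic solution $w^i$ of the HJB equation, with stable closed loop matrix. The Gaussian invariant measure of the resulting process has the same first two moments as the measure in Definition~\ref{def:adm}, so it gives the same functions $f^j$. These Gaussian measures, together with $v^i=w^i-w^i(0)$ and $\lambda^i=\ell^iw^i(0)$, solve~\eqref{eq:system}.~~$\diamond$

\medskip

\n{\bf Proof of Proposition~\ref{prop:Z}.} {\it (i)} If $RA$ is symmetric, so is $G$, and $P(z)=2G+z(\ell-z)R$. The zeros of $\det P$ are $\ell/2\pm\sqrt{\ell^2/4+a}$, where $a$ runs over the eigenvalues of $2R^{-1/2}GR^{-1/2}$. They lie outside the strip $0\leq\re z\leq\ell$ exactly when every $a$ is positive.

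{\it (ii)} Write $z=\ell/2+s+\iu\tau$ with $|s|\leq\ell/2$ and $\tau\in\R$. For $\xi\in\C^d$,
\begin{equation}\label{eq:coerc}
\re\xi^*P(z)\xi=2\xi^*Q\xi+\big|(A-\ell/2-\iu\tau)\xi\big|_R^2-s^2|\xi|_R^2\geq2\,\xi^*\Big(Q-\frac{\ell^2}8R\Big)\xi\,.
\end{equation}
This proves sufficiency. For necessity, apply {\it (i)} to $A=(\ell/2)\Id_d$, for which $G=Q-\ell^2R/8$.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:MF}.} {\it Step 1.} The polynomial $\hat V[m]$ has quadratic part $x^T\hat Qx$ and linear coefficient $g=-2\hat QH+\hat B(\mu-\Delta)$. Hence $2\hat G\mu=-g$ is~\eqref{eq:meanMF}, and {\it (a)} follows as in step~1 of the proof of Theorem~\ref{thm:N}. The first assertion of {\it (b)} is a consequence of {\it (a)}. In the two special cases, {\bf (Z)} holds by Proposition~\ref{prop:Z}. Moreover $x^T\hat Gx>0$ for $x\neq0$, by~\eqref{eq:coerc} with $z=0$ in the first case and by assumption in the second. Since $\hat B\geq0$, the matrix $\cB^\infty$ is invertible.

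\smallskip

\n{\it Step 2.} In {\it (c)}, condition {\bf (Z)} holds for $\hat Q$. By Proposition~\ref{prop:ARE}{\it (iii)}, it holds for $Q^N$ when $N$ is large. Let $G^N$ be the matrix in~\eqref{eq:P} with $Q=Q^N$. Then
$$
G^N+(N-1)\frac{B^N}2\longrightarrow\cB^\infty\,,\qquad\qquad G^N-\frac{B^N}2\longrightarrow\hat G\,.
$$
Both limits are invertible, the second one by {\bf (Z)} at $z=0$. By~\eqref{eq:det} and Theorem~\ref{thm:N}, system~\eqref{eq:system} has a unique solution for large $N$, and all its means $\mu^i$ are equal. From~\eqref{eq:average} we then see that $\Theta^i_N$ is given by the formulas for $\Theta_\infty$, after the substitution
\begin{equation}\label{eq:subst}
(\hat Q,\hat B,\hat C,\hat D)\ \longmapsto\ \big(Q^N,(N-1)B^N,(N-1)C^N_i,(N-1)(N-2)D^N_i\big)\,.
\end{equation}
These formulas are smooth near $(\hat Q,\hat B,\hat C,\hat D)$, which gives the estimate. The last assertion follows because a nondegenerate Gaussian density depends on $(\mu,\Gamma)$ in a locally Lipschitz way in every $C^k$ norm.~~$\diamond$

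\medskip

\n{\bf Proof of Theorem~\ref{thm:sing}.} In this proof $K$ depends only on $d,\kappa,A,H,\Delta,\hat Q,\hat B,\hat C,\hat D$.

\smallskip

\n{\it Step 1: bounds on $\Lambda$ and $\Gamma$.} Let $\pi\in\cK_\kappa$ with $R\in\Symp$, and let $\|Q-\hat Q\|\leq\kappa/2$. Then
\begin{equation}\label{eq:gap}
2Q-\frac{\ell^2}4R\geq\kappa\,\Id_d\,,
\end{equation}
so {\bf (Z)} holds. Use Lemma~\ref{lem:var}{\it (i)} with the path $h(t)=\max\{1-t/\tau,0\}\,y$. It gives $0\leq y^T\Lambda y\leq K(\tau+\|R\|/\tau)|y|^2$, and we choose $\tau=\|R\|^{1/2}$. Next,~\eqref{eq:ARE} can be written as
$$
-\Lambda M-M^T\Lambda=2Q-\frac{\ell^2}4R+\Big(\Lambda-\frac\ell2R\Big)S\Big(\Lambda-\frac\ell2R\Big)\geq\kappa\,\Id_d\,.
$$
Multiplying~\eqref{eq:lyap} by $\Lambda$ and taking the trace, we obtain $\kappa\,\Tr\,\Gamma\leq2\,\Tr(\nu\Lambda)$. Altogether,
\begin{equation}\label{eq:bounds}
\|\Lambda\|\leq K\|R\|^{1/2}\,,\qquad\qquad\Tr\,\Gamma\leq K\|\nu\|\,\|R\|^{1/2}\,.
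\end{equation}

\smallskip

\n{\it Step 2: Lipschitz dependence on $Q$ and $\ell$.} Let $(Q,\ell)$ and $(Q',\ell')$ be as in step~1, with the same $\nu$ and $R$. We claim that
\begin{equation}\label{eq:lip}
\|\Lambda-\Lambda'\|+\|\Gamma-\Gamma'\|\leq K\big(\|Q-Q'\|+|\ell-\ell'|\big)\,.
\end{equation}
Put $F:=Q'-Q+(\ell-\ell')\Lambda'/2$. Then $\Lambda'$ is also the stabilizing solution for the data $(A,R,Q+F,\ell)$. By~\eqref{eq:bounds}, it suffices to bound the left side of~\eqref{eq:lip} by $K\|F\|$.

With $s:=2\|F\|/\kappa$ we have $-sQ\leq F\leq sQ$. Lemma~\ref{lem:var}{\it (i)} and $\Lambda'\geq0$ then give $(1-s)\Lambda\leq\Lambda'\leq(1+s)\Lambda$. So $\|\Lambda-\Lambda'\|\leq K\|F\|$.

For the covariances, take a two--sided Brownian motion $W$ and the jointly stationary processes
$$
X_t=\int_{-\infty}^te^{(t-\tau)M}\sqrt{2\nu}\,dW_\tau\,,\qquad X'_t=\int_{-\infty}^te^{(t-\tau)M'}\sqrt{2\nu}\,dW_\tau\,.
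$$
Their covariances are $\Gamma$ and $\Gamma'$. Put $\xi=X-X'$ and $\eta=\Lambda X-\Lambda'X'$. Since $\Lambda M=(\ell-A^T)\Lambda-2Q$, and likewise for $\Lambda'M'$ with $Q+F$, we have
$$
d\xi=(A\xi-S\eta)\,dt\,,\qquad d\eta=\big((\ell-A^T)\eta-2Q\xi+2FX'\big)dt+(\Lambda-\Lambda')\sqrt{2\nu}\,dW\,.
$$
The quantity $\vatt[\xi_t\cdot\eta_t]$ is constant in time and $\xi$ has no martingale part. Hence
$$
\vatt\Big[|\eta|_S^2-\ell\,\xi\cdot\eta+2\,\xi^TQ\xi\Big]=2\,\vatt\big[\xi^TFX'\big]\,.
$$
Now $|\eta|_S^2-\ell\,\xi\cdot\eta\geq-\ell^2|\xi|_R^2/4$. By~\eqref{eq:gap} and the Cauchy--Schwarz inequality,
$$
\kappa\,\big(\vatt|\xi|^2\big)^{1/2}\leq2\|F\|\,(\Tr\,\Gamma')^{1/2}\,.
$$
Since $\Gamma-\Gamma'=\vatt[\xi X^T+X'\xi^T]$, the bounds~\eqref{eq:bounds} give $\|\Gamma-\Gamma'\|\leq K\|F\|$. This proves~\eqref{eq:lip}. When $R=0$, both~\eqref{eq:bounds} and~\eqref{eq:lip} hold by definition.

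\smallskip

\n{\it Step 3: the other coefficients.} Choose $N_0$ such that $\ve_N\leq\kappa/2$ and $\|B^N\|\leq\kappa/2$ for $N\geq N_0$. On $\cK_\kappa$, the matrix $G^N+(N-1)B^N/2$ is within $\kappa/2$ of $\cB^\infty$. So it has an inverse of norm at most $2/\kappa$. By~\eqref{eq:coerc} with $z=0$, which also holds for $R=0$, and by~\eqref{eq:gap},
$$
x^T\Big(G^N-\frac{B^N}2\Big)x\geq\frac\kappa4|x|^2\,.
$$
Thus $\cB$ is invertible by~\eqref{eq:det}, and the first assertions follow from Theorems~\ref{thm:N} and~\ref{thm:MF}.

As before, $\Theta^i_N$ is obtained through the substitution~\eqref{eq:subst}. The bound on the inverse and the identity $Y^{-1}-Y'^{-1}=Y^{-1}(Y'-Y)Y'^{-1}$ show that $\mu$ is bounded and uniformly Lipschitz in $\ell$, $R$ and the matrices in~\eqref{eq:subst}. Neither $\mu$ nor $\Lambda$ depends on $\nu$. By~\eqref{eq:QG}, $\rho$ and $\lambda$ are polynomials in $\ell,\nu,R,\Lambda,\Gamma,\mu$ and the matrices in~\eqref{eq:subst}, all of which are bounded. Therefore~\eqref{eq:lip} gives~\eqref{eq:r1} and~\eqref{eq:r2}, and~\eqref{eq:bounds} gives~\eqref{eq:r3} and~\eqref{eq:r4}.

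Finally, fix $N\leq\infty$. The matrices $\Lambda$ and $\Gamma$ are continuous in $\pi$ at points with $R\in\Symp$, by Proposition~\ref{prop:ARE}{\it (iii)} and~\eqref{eq:lyap}. They are continuous at points with $R=0$ by~\eqref{eq:bounds}. So $\Theta^i_N$ is continuous on $\cK_\kappa$, and the uniform convergence~\eqref{eq:r1} gives joint continuity.~~$\diamond$

\section{Extensions and open problems}\label{sec:ext}

\subsection{Monotone costs and large discount}

If $m,m'$ have means $\mu,\mu'$, then $\int(\hat V[m]-\hat V[m'])\,d(m-m')=(\mu-\mu')^T\hat B(\mu-\mu')$. So $\hat B\geq0$ is the monotonicity condition of~\cite{LL}. For general $A$ and $\ell$ it does not imply uniqueness, even when $\hat Q>0$. Take $d=2$, $R=\nu=\Id_2$, $\ell=6$, $H=\Delta=0$ and
$$
A=\begin{pmatrix}0&3\\0&0\end{pmatrix},\qquad2\hat Q=\begin{pmatrix}7&-3\\-3&7\end{pmatrix},\qquad\hat B=\begin{pmatrix}17&-21\\-21&26\end{pmatrix}.
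$$
Both $\hat Q$ and $\hat B$ are positive definite. The matrix $\Lambda=\Id_2$ is the stabilizing solution of~\eqref{eq:ARE}, and
$$
\cB^\infty=\begin{pmatrix}12&-21\\-12&21\end{pmatrix}.
$$
By Theorem~\ref{thm:MF}{\it (a)}, there is a solution for every $\mu$ on the line spanned by $(7,4)$. Thus the sufficient conditions in Theorem~\ref{thm:MF}{\it (b)} cannot be reduced to $\hat B\geq0$ and {\bf (Z)}.

\subsection{Comparison with previous works}\label{sec:compare}

The ergodic theory of~\cite{BP}, and the extension to different players stated in~\cite[Theorem~6.1]{Priuli}, assume a Riccati--Sylvester property. It requires the positive definite solution of $Y\nu R\nu Y=A^TRA+2Q$ to satisfy
\begin{equation}\label{eq:sylv}
Y\nu R-R\nu Y=RA-A^TR\,.
\end{equation}
Theorem~\ref{thm:N} shows that this property is not needed, although it is stated as necessary in~\cite[Theorem~1]{BP}. For example, take $d=2$, $\ell=0$, $R=\nu=\Id_2$, $f^i=|x|^2/2$ and $A=-A^T\neq0$. Then~\eqref{eq:sylv} fails, but $v^i=|x|^2/2$, $m^i=\cN(0,\Id_2)$, $\lambda^i=2$ solve~\eqref{eq:system}. The reason for the discrepancy is that the KFP equation only forces the symmetric part of $M\Gamma+\nu$ to vanish, which is~\eqref{eq:lyap}. The relation $\Lambda=R(\nu\Gamma^{-1}+A)$ used in~\cite{BP,Priuli} makes the whole matrix vanish, and so selects the reversible equilibria. For $\ell=0$, Theorem~\ref{thm:MF}{\it (c)} also settles the questions in~\cite[Remarks~5.2 and~5.3]{BP} on solvability for large $N$ and on the rate of convergence.

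Several of our tools are adapted from other settings. Bernstein estimates for the undiscounted equation are in~\cite{KS}. Symmetric perturbation of trajectories is the standard route to semiconcavity of value functions~\cite{CS}; here it is applied to an arbitrary solution of the equation. The computation of $\vatt[\xi\cdot\eta]$ in the proof of Theorem~\ref{thm:sing} is a stationary version of the monotonicity method for forward--backward equations~\cite{HP}. The inequality $Q>\ell^2R/8$ is a curvature condition of the kind used for discounted Hamiltonian systems by Cass and Shell~\cite{CassShell} and Rockafellar~\cite{Rock}. It is also well known that discounted optimal feedbacks need not be stabilizing; see~\cite{dB} for recent results in discrete time.

\subsection{Other dynamics and costs}

Proposition~\ref{prop:rigid} treats the running cost as given. It therefore applies to any coupling which is a quadratic polynomial in $x$, whatever its dependence on the measures. On the other hand, the gradient bound uses the fact that the control acts in every direction. We do not know whether rigidity without growth conditions holds for a general controllable linear system. Theorem~\ref{thm:sing} does not cover limits in which $R$ tends to a nonzero singular matrix. Finally, games in which the players observe, and pay for, the current states of their opponents lead to coupled Riccati equations and are not treated here; see~\cite{HZ,Red}.

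\end{document}
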